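# Sponsored data: when competing ISPs out-earn a monopolist

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Internet service providers (ISPs) that compete for subscribers can earn more from sponsored data than one ISP serving everybody. We use the game of Vyavahare, Manjunath and Nair. The user price is fixed, each ISP posts one sponsorship price, and content providers (CPs) differ only in their revenue per byte. We take user utility to be strictly concave.

The answer is yes. With two ISPs, two CPs and Hotelling competition, there is an open set of parameters on which best response dynamics pair each ISP with a different CP, and both ISPs beat their monopoly profit. The supremum of the factors by which both can do so is (5√5−1)/8 ≈ 1.27.

We then allow m CPs and arbitrary positive, monotone market shares. In equilibrium, two ISPs together earn at most three times the monopoly profit. With three or more ISPs and m ≥ 4, the worst-case ratio is exactly m. If no CP may gain by revising several contracts at once, the worst case over all numbers of ISPs is Θ(log m).

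## I. Introduction

Under sponsored data, or zero-rating, a CP pays an ISP to deliver its content to subscribers free of charge. CPs compete for limited attention, so the ISP can charge a CP both for the traffic it gains and for the traffic it avoids losing. One might hope that rivalry among ISPs would restrain these charges, or at worst leave them at the monopoly level.

Rivalry can also raise them. When a CP stops sponsoring on an ISP, some subscribers move to a rival. If the rival zero-rates the CP's competitors, these users consume even less of its content than if they had stayed. The rival thus makes refusal more costly. In this paper we determine how far this effect can lift ISP profit above the monopoly level.

### A. Previous work

Phalak, Manjunath and Nair [2] study the surplus that a single ISP extracts through zero-rating. Vyavahare, Manjunath and Nair [1] add a second ISP. They prove that the monopoly outcome remains an equilibrium in two limiting regimes. In their simulations every convergent run is symmetric, and the ISPs either match the monopoly profit or fall below it in a prisoner's dilemma. Bayat et al. [3] treat many ISPs and CPs under a different choice model, with a focus on CP utility and concentration.

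Related effects are known in other models. Platforms whose users join only one platform retain monopoly power over access to those users [4]. Competing sellers may split across platforms and so sustain high fees [5]. This is the closest antecedent of our split equilibria. Exclusive contracts between ISPs and CPs are studied in [6]. Competition can raise prices [7], and it can raise ISP profits when it expands demand [8]. Raising revenue by worsening a buyer's outside option is a central idea of contracting with externalities [9], [10].

In our setting the user base is fixed and no contract contains an exclusivity clause. We know of no earlier result showing that competition beats monopoly in this game, or bounding the gap.

### B. Preview

Section II sets up the model and shows that ISPs with identical sponsor sets never beat the monopolist. This explains why the symmetric outcomes of [1] show no gain.

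Section III treats the two-by-two market of [1].

- For every admissible utility, on an open set of parameters, the dynamics of [1] reach an asymmetric equilibrium in three moves. Both ISPs gain and both CPs lose relative to monopoly.
- Both ISPs cannot gain by a factor above (5√5−1)/8, and this constant is sharp.

Sections IV and V treat m CPs and general monotone market shares.

- The ratio of total ISP profit to monopoly profit is at most 3 with two ISPs, and at most m always. Three ISPs can approach m when m ≥ 4.
- For equilibria that withstand a CP's simultaneous deviation on several ISPs, the worst case over all numbers of ISPs has order log m.

Section VI discusses policy. All proofs are in the appendices.

## II. Model and preliminaries

There are $N$ ISPs and $m\ge2$ CPs. CP $i$ earns $a_i$ per byte, where $a_1\ge\dots\ge a_m>0$. Users pay a fixed price $p>0$ per unsponsored byte. ISP $j$ charges $q_j\ge0$ per sponsored byte. Its set of sponsors is $S_j$, and $k_j=|S_j|$.

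### A. User behavior

A subscriber of ISP $j$ solves
$$\max\Big\{\sum_i\psi(z_i)-p\sum_{i\notin S_j}z_i\ :\ z\ge0,\ \sum_i z_i\le c\Big\}.$$
The utility $\psi$ is continuously differentiable on $[0,\infty)$, strictly increasing and strictly concave. With $k$ sponsors, let $u_k$ be the optimal value, $h_k$ the consumption from each sponsor, and $\ell_k$ that from each non-sponsor. Put $s=c/m$.

**Lemma 1.** *We have $h_1>s$, $kh_k+(m-k)\ell_k=c$ for $k\ge1$, and*
$$h_1\ge\dots\ge h_m=s\ge\ell_0\ge\dots\ge\ell_{m-1}.$$
*The sponsored volume $kh_k$ is nondecreasing. For $1\le k<m$,*
$$h_k-\ell_{m-1}\le m(h_k-s)\le(m-k+1)(h_k-\ell_{k-1}),\tag{1}$$
$$k(h_k-\ell_k)\le(k+1)(h_{k+1}-\ell_k).\tag{2}$$

The market share of ISP $j$ is $x_j(k_1,\dots,k_N)$. Throughout, shares are positive and sum to one, and $x_j$ is nonincreasing in $k_{j'}$ for every $j'\ne j$.

The *Hotelling market* of [1] is the case $m=N=2$ with
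$$x_1=\frac12+\frac{u_{k_1}-u_{k_2}}{2t},\qquad t>u_2-u_0.$$

### B. CP behavior

Define the *yield* of CP $i$ on ISP $j$ by
$$v_{ij}=\begin{cases}(1-q_j/a_i)h_{k_j}&i\in S_j,\\ \ell_{k_j}&i\notin S_j.\end{cases}$$
CP $i$ earns $a_i\sum_jx_jv_{ij}$. The pair $(q_j,S_j)$ is *stable*, given the other ISPs' prices and sponsors, if no CP gains by reversing its decision on ISP $j$ alone.

The next lemma extends the Nash conditions of [1] and writes them as averages. Its last part is the usual minimum principle for averages.

**Lemma 2.** *Suppose $k-1$ other CPs sponsor on ISP $j$. CP $i$ weakly prefers to sponsor there if and only if $(1-q_j/a_i)h_k$ is at least its* threshold
$$w=\lambda\ell_{k-1}+\sum_{j'\ne j}\omega_{j'}v_{ij'},\tag{3}$$
*and it is indifferent at equality. Here $\lambda>0$ is the fraction of its share that ISP $j$ keeps when $k_j$ falls from $k$ to $k-1$, and $\omega_{j'}\ge0$ is the fraction that ISP $j'$ gains. These weights sum to one and do not depend on $i$.*

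*If all pairs are stable, $i\in S_j$, and $j$ minimizes $v_{ij}$ over the ISPs, then $v_{ij}\ge\ell_{k_j-1}$. In particular, all yields are then at least $\ell_{m-1}$.*

### C. ISP behavior

Per subscriber, ISP $j$ collects $\sigma_j=k_jq_jh_{k_j}$ from CPs, and $r_j=\sigma_j+p(m-k_j)\ell_{k_j}$ in total. As in [1], a *system equilibrium* is a profile in which each $(q_j,S_j)$ maximizes $x_jr_j$ among stable pairs. Total ISP profit is $\Pi=\sum_jx_jr_j$.

We call a system equilibrium *robust* if, in addition, no CP gains by reversing its decisions on several ISPs at once. The equilibria in Theorems 3 and 4 of [1] have this property.

The *monopoly profit* $M$ is the optimal profit when $N=1$, in which case the threshold (3) is $\ell_{k-1}$. In the Hotelling market, the benchmark of [1] freezes the shares and gives each ISP $M/2$.

**Lemma 3.** *We have $M\ge pm\ell_0$. For $1\le k\le m$, with $q_k^*=a_k(1-\ell_{k-1}/h_k)$,*
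$$M\ge ka_k(h_k-\ell_{k-1})+\min(p,q_k^*)(c-kh_k).\tag{4}$$

**Lemma 4.** *If all ISPs have the same sponsor set in a system equilibrium, then $\Pi\le M$.*

## III. Two ISPs and two CPs

Call an equilibrium of the Hotelling market *split* if its sponsor sets are $\{1\}$ and $\{2\}$. In the notation of [1], one ISP is in SN and the other in NS.

**Theorem 1. [Competition can beat monopoly]** *Fix $\psi$, $c$ and $\theta\in(1,5/4)$. There is a nonempty open set of parameters $(p,t,a_1,a_2)$ of the Hotelling market on which the following hold.*

1. *Alternating best responses, with ISP 1 moving first and ISP 2 initially without sponsors, reach a robust split equilibrium in three moves.*
2. *Each ISP earns more than $\theta M/2$ there.*
3. *A monopolist would induce no sponsorship, and both CPs earn strictly less than under monopoly.*

As an illustration, take the utility $\psi(z)=\log(1+z)$ and capacity $c=4$ used in [1]. Let $p=0.02$, $t=0.09$ and $(a_1,a_2)=(0.43,0.42)$. The ISPs end up with profits of about $0.0472$ and $0.0466$, against $M/2=0.04$. These values of $p$ and $t$ are below those reported in [1].

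Next we find the largest gain that the two ISPs can enjoy together. Let $\kappa=(5\sqrt5-1)/8\approx1.2725$.

**Theorem 2. [The sharp common gain]** *In every system equilibrium of the Hotelling market:*

1. *At least one ISP earns at most $\kappa M/2$.*
2. *If $a_1=a_2$, then $\Pi\le\kappa M$.*
3. *If the equilibrium is not split, then $\Pi\le5M/4$.*

*In statements 1 and 2, no smaller constant is valid for all utilities and parameters.*

In the extremal markets, a lone sponsor's traffic is $c/2$ times the golden ratio.

## IV. Larger markets

We now allow any $m$ and any shares as in Section II. With two ISPs the gain stays bounded.

**Theorem 3. [Two ISPs]** *If $N=2$, every system equilibrium satisfies $\Pi\le3M$.*

The reason is that a CP which is overcharged on one ISP and starved of traffic on the other would sponsor on the other. A third ISP can close this escape.

**Theorem 4. [Three or more ISPs]** *Every system equilibrium satisfies $\Pi\le mM$. For each $m\ge4$ and $N\ge3$, the supremum of $\Pi/M$ over markets and their system equilibria equals $m$. It is approached even when users choose by Hotelling's rule on a line, with a non-uniform distribution of users.*

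The construction has one large CP and three ISPs.

- ISP $A$ has almost all users and zero-rates only the large CP.
- ISP $B$ is small and zero-rates everybody else. If the large CP left $A$, the users of $A$ would move to $B$ and consume almost none of its content.
- ISP $C$ zero-rates the large CP almost free of charge.

The large CP will not join $B$, because that would draw users away from $C$. In the limit, $A$ takes all of the CP's revenue, while a monopolist takes a fraction $1/m$.

## V. Simultaneous deviations by the CPs

In the market just described, the large CP would like to leave $A$ and join $B$ at the same time. Requiring robustness lowers the worst case considerably, but does not make it bounded.

**Theorem 5. [Robust equilibria]**

1. *Every robust system equilibrium satisfies $\Pi\le(5+27\log_2m)M$.*
2. *For every integer $D\ge5$ and every $m\ge(D+1)2^{D-1}$, some market with $D+2$ ISPs has a robust system equilibrium with $\Pi\ge DM/29$.*

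*Hence the worst-case ratio for robust equilibria, over all numbers of ISPs, is $\Theta(\log m)$.*

In the lower bound, different ISPs target different tiers of CPs, with revenue rates of order $1/i$. Each ISP posts one price, but together they act much like a price-discriminating seller.

## VI. Policy implications and discussion

In this model, monopoly is not an upper bound on what ISPs can extract through sponsored data. Any excess requires sponsor lists that differ across ISPs. A ban on exclusivity clauses would not prevent such lists, since in Theorem 1 they arise from prices open to every CP. Theorems 4 and 5 suggest that the timing of contracts matters, because the linear worst case relies on CPs revising one contract at a time.

The lower bounds in Theorems 4 and 5 use widely dispersed revenue rates and tailored user preferences. We do not claim that such markets are typical, or that best response dynamics reach those equilibria. Robustness strengthens only the CPs' side of the equilibrium: a deviating ISP still takes its rivals' sponsors as given, as in [1]. We have not optimized the constants in Theorems 3 and 5. We also leave open the exact supremum of total profit over $M$ in the Hotelling market when $a_1\ne a_2$.

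## Appendix A. Proofs of results in Section II

*Proof of Lemma 1.* Let $z(\mu)$ maximize $\psi(z)-\mu z$ on $[0,c]$. It is continuous, nonincreasing and eventually zero, with $z(0)=c$. Let $\mu_k$ be the least $\mu\ge0$ such that
$$kz(\mu)+(m-k)z(\mu+p)\le c.$$
Complementary slackness holds at $\mu_k$, so $h_k=z(\mu_k)$ and $\ell_k=z(\mu_k+p)$. Capacity binds for $k\ge1$.

The left side is nondecreasing in $k$, and hence so is $\mu_k$. Together with $m\ell_0\le c$, this gives the ordering. If $h_1=s$, then $\ell_1=s$ and the first-order conditions force $p=0$, a contradiction.

The ordering gives
$$(k-1)h_k+(m-k+1)\ell_{k-1}\le c\le(m-1)h_k+\ell_{m-1},$$
which is (1). Finally,
$$(k+1)h_{k+1}\ge c-(m-k-1)\ell_k=kh_k+\ell_k.$$
This gives (2) and the monotonicity of $kh_k$. ∎

*Proof of Lemma 2.* Let $x^+$ and $x^-$ be the shares when CP $i$ does and does not sponsor on ISP $j$. Its gain from sponsoring, divided by $a_i$, is
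$$x_j^+(1-q_j/a_i)h_k-x_j^-\ell_{k-1}-\sum_{j'\ne j}(x^-_{j'}-x^+_{j'})v_{ij'}.$$
Dividing by $x_j^+$ gives (3). At a minimizing ISP where $i$ sponsors, stability gives $v_{ij}\ge\lambda\ell_{k_j-1}+(1-\lambda)v_{ij}$ with $\lambda>0$. At an ISP where $i$ does not sponsor, its yield is $\ell_{k_j}\ge\ell_{m-1}$. ∎

*Proof of Lemma 3.* A prohibitive price earns $pm\ell_0$. At price $q_k^*$, let $k'\ge k$ be the largest index with $q^*_{k'}\ge q_k^*$. Then $\{1,\dots,k'\}$ is stable for the monopolist. Of the $c$ bytes consumed, at least $kh_k$ earn $q_k^*$, and the rest earn at least $\min(p,q_k^*)$. ∎

*Proof of Lemma 4.* Let the common set have size $k$. By Lemma 2, every sponsor has yield at least $\ell_{k-1}$ on every ISP. A non-sponsor has yield $\ell_k$ everywhere, so its threshold for joining is $\ell_k$. Each pair is therefore stable for a monopolist, and $r_j\le M$. ∎

## Appendix B. Proof of Theorem 1

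Here and in Appendix C, rescale data so that $c=2$. Write
$$h=h_1=1+\epsilon,\quad \ell=\ell_1=1-\epsilon,\quad n=\ell_0,\quad \delta_k=(u_k-u_{k-1})/t.$$
Evaluating the bundle $(h,\ell)$ under zero and two sponsors gives
$$u_1-u_0\le ph,\qquad u_2-u_1\ge p\ell.\tag{5}$$

Choose $\alpha<1$ and $\delta<1/2$ close enough to these bounds that $(1+\delta)(1+\alpha)>2$ and $1+\alpha(1+\delta)>2\theta$. Let $p\to0$ with $t=p/\delta$, and choose $a_1>a_2$ with $a_i\epsilon/p\to\alpha$.

Then $\epsilon\to0$. Eventually $n=1$, so that $u_2-u_0=2p<t$. Also $p\ell\le u_2-u_1\le p$, whence $\delta_1,\delta_2\to\delta$.

With one or two sponsors, a monopolist earns at most $(1+\alpha+o(1))p$ or $(2\alpha+o(1))p$, respectively. So it chooses no sponsors, and $M=2p$.

**The dynamics.** Let $X_k$ be the moving ISP's share with $k$ sponsors. Let $G_i$ be the limit of $a_i(1-v)/p$, where $v$ is the yield of CP $i$ on the rival. By (3), the highest prices $Q_{i,1}$ and $Q_{i,2}$ that CP $i$ accepts as first and second sponsor satisfy
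$$\frac{Q_{i,1}}p=\alpha+\Big(1-\frac{X_0}{X_1}\Big)G_i+o(1),\qquad \frac{Q_{i,2}}p=\frac{X_1}{X_2}\alpha+\Big(1-\frac{X_1}{X_2}\Big)G_i+o(1).$$
The vector $2(X_0,X_1,X_2)$ tends to $(1,1+\delta,1+2\delta)$ against a rival with no sponsor. It tends to $(1-\delta,1,1+\delta)$ against a rival with one.

The table gives the limit of $2/p$ times the mover's profit, at the highest price that the given sponsors accept.

| Move | $(G_1,G_2)$ | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{1,2\}$ |
|---|---|---|---|---|---|
| 1 | $(0,0)$ | $2$ | $(1+\delta)(1+\alpha)$ | $(1+\delta)(1+\alpha)$ | $2\alpha(1+\delta)$ |
| 2 | $(0,\alpha)$ | $2(1-\delta)$ | $1+\alpha$ | $1+\alpha(1+\delta)$ | $2\alpha$ |
| 3 | $(\alpha,\delta\alpha)$ | $2(1-\delta)$ | $1+\alpha(1+\delta)$ | $1+\alpha(1+\delta^2)$ | $2\alpha(1+\delta^2)$ |

The best sets are $\{1\},\{2\},\{1\}$ in turn, and each choice produces the next row's $G$. In move 1, $\{1\}$ strictly beats $\{2\}$ because $a_1>a_2$. In move 3, we use $2\alpha(1+\delta^2)<\alpha(2+\delta)<1+\alpha(1+\delta)$.

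Each chosen pair is stable. The excluded CP has $G_i<\alpha$, so its $Q_{i,2}/p$ has a limit below $\alpha$. The posted price divided by $p$ has a limit of at least $\alpha$.

Move 4 mirrors move 3, so ISP 2 keeps $\{2\}$. Its price is unchanged, because CP 2 still has yield $\ell$ on ISP 1. The profile is thus a system equilibrium. The ratio of each ISP's profit to $M/2$ tends to $(1+\alpha(1+\delta))/2>\theta$.

**The CPs.** Relative to monopoly, each CP loses $(\alpha(1+\delta)/2+o(1))p$. Suppose it reverses both decisions. Its traffic per user becomes $1$ on both ISPs, and it pays $(\alpha(1+\delta)+o(1))p$ per byte on a share tending to $(1+2\delta)/2$. This loss is larger, so the equilibrium is robust.

All comparisons between alternatives above are strict for small $p$, and the quantities compared are continuous in the parameters. They therefore hold on an open set. ∎

## Appendix C. Proof of Theorem 2

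Rescale money so that $M=2$. Lemma 3 gives $pn\le1$ and $a_2\epsilon\le1$. By (5) and $t>u_2-u_0$, we have $\delta_1\le h/2$.

Put $R=a_1(h-n)+p\ell$. If $q_1^*\ge a_2\epsilon$, the monopolist can induce $\{1\}$ at price $q_1^*$, so $R\le2$. This covers the case $n\le\ell h$. Otherwise $q_1^*<1$ and $n>\ell h$, so
$$p\ell\le1/h,\qquad R\le h+p\ell=2+p\ell-\ell.$$
Since $h+1/h\le5/2$ and $p\ell-\ell\le p\ell(1-n)\le1-n$, in all cases
$$R\le2+\min(1/2,\,1-n).\tag{6}$$

**Non-split equilibria.** Equal sets are covered by Lemma 4. An ISP without sponsors has $r=2pn\le2$. By Lemma 2, one with two sponsors has price at most $a_2\epsilon$, and so $r\le2$.

It remains to consider an ISP with a single sponsor $i$ whose rival has zero or two sponsors. In the first case the threshold is $n$, so $r\le R\le5/2$.

In the second case the ISP has share $x\le1/2$. If $v'$ is the yield of CP $i$ on the rival, then
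$$a_i(n-v')\le a_2\epsilon-a_i(1-n)\le a_2(n-\ell)\le(n-\ell)/\epsilon.$$
By (3), $xr\le xR+\frac{\delta_1}{2}a_i(n-v')$. Using (6) and $\epsilon\le1$,
$$\Pi\le2+\frac12\Big(1-n+\frac{n-\ell}\epsilon\Big)\le\frac52.$$
This proves statement 3. Since $5/4<\kappa$, it also proves statements 1 and 2 for non-split equilibria.

**Split equilibria.** Both shares are $1/2$. By (3), the ISP whose sponsor is CP 2 has
$$r\le a_2\big(h-n+\delta_1(n-\ell)\big)+p\ell.$$
If $n\le\ell h$, this is at most $R+h\ell/2\le5/2$.

If $n>\ell h$, use $a_2\le1/\epsilon$, $\delta_1\le h/2$ and $p\ell\le1/h$. The resulting bound is nonincreasing in $n$, so substituting $n=\ell h$ gives
$$r\le h+\frac{h\ell}2+\frac1h=2h-\frac{h^2}2+\frac1h.\tag{7}$$
The derivative of the right side is $-(h-1)(h^2-h-1)/h^2$. Its maximum on $[1,2]$ is therefore at $h=(1+\sqrt5)/2$, and equals $2\kappa$. When $a_1=a_2$, the bound applies to both ISPs.

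**Sharpness.** Take $h=(1+\sqrt5)/2$ and, for small $\eta>0$,
$$n=\ell h+\eta,\qquad p=1/n,\qquad a_1=a_2=1/\epsilon.$$
Let $\psi'$ be continuous, positive and strictly decreasing, with values $p(1+\eta),\,p,\,p(1-\eta),\,p\eta$ at $\ell,\,n,\,h-\eta,\,h$. The first-order conditions give the intended consumptions.

Since $n>\ell h$, no singleton is stable for the monopolist, and $M=2$. Let $t=u_2-u_0+\eta$. As $\eta\to0$, both inequalities in (5) become tight, so $\delta_1\to h/2$ and $\delta_2\to\ell/2$.

Give the ISPs the sets $\{1\}$ and $\{2\}$, at the highest price that their sponsors accept. Each $r_j$ tends to the right side of (7), which is $2\kappa$. Each price tends to $1+\ell/2$. All yields are at least $\ell$, so no CP accepts a price above $a_i\epsilon=1$ as a second sponsor. Both pairs are therefore stable.

An ISP that drops its sponsor earns at most $1$. One that takes both sponsors earns at most $1+\delta_2\to1+\ell/2<\kappa$. One that swaps sponsors must lower its price, because the new sponsor's yield on the rival exceeds $\ell$. Hence the profile is a system equilibrium for small $\eta$, and each ISP's profit tends to $\kappa=\kappa M/2$. ∎

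## Appendix D. Proof of Theorem 3

User payments per subscriber are at most $pm\ell_0\le M$. So it suffices to show $\sigma_j\le2M$ for both ISPs.

Call them $A$ and $B$, with $k$ and $K$ sponsors, and suppose $\sigma_A>M$. Let $i\ge k$ be the largest index in $S_A$. Since $\sigma_A=ka_i(h_k-v_{iA})$, (4) gives $v_{iA}<\ell_{k-1}$. By Lemma 2, $v_{iB}<v_{iA}$.

Let $K'=|S_B\cup\{i\}|$. Then $v_{iB}\ge\ell_{K'-1}$: by Lemma 2 if $i\in S_B$, and by definition otherwise. Thus $\ell_{K'-1}<\ell_{k-1}$, so $K'>k$ and $K\ge k$. Moreover,
$$(1-q_B/a_i)h_{K'}\le v_{iA}.$$
If $i\in S_B$, this holds because the left side is $v_{iB}$. If not, stability bounds the left side by an average of $\ell_K=v_{iB}$ and $v_{iA}$. It follows that
$$\sigma_A\le ka_i(h_k-h_{K'})+kq_Bh_{K'}\le M+\sigma_B.$$

It remains to show $\sigma_B\le M$. If not, apply the same argument to the largest index $i'$ in $S_B$. This gives
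$$K+1\ge|S_B\cup\{i\}|\ge k+1\ge|S_A\cup\{i'\}|\ge K+1.$$
So $K=k$, $i\notin S_B$ and $i'\notin S_A$. Consequently $v_{iA}>\ell_k$, $v_{i'B}>\ell_k$ and $\max(i,i')\ge k+1$. By (2) and (4), one of $\sigma_A,\sigma_B$ is at most $ka_{k+1}(h_k-\ell_k)\le M$, a contradiction. ∎

## Appendix E. Proof of Theorem 4

### A. The upper bound

We show that $r\le mM$ for an ISP with $k$ sponsors. This is clear for $k=0$. For $k\ge1$, Lemma 2, (1) and (4) give
$$\sigma\le ka_k(h_k-\ell_{m-1})\le(m-k+1)M.$$
User payments add at most $M$, which settles $k\ge2$.

For $k=1$, (1) gives $r\le ma_1(h_1-s)+p(m-1)\ell_1$. If $\ell_1=0$ or $q_1^*\ge p$, then (4) gives $r\le mM$. Otherwise $M\ge q_1^*c$ and $M\ge pm\ell_0$, so $r/M\le f(\ell_0)$, where
$$f(z)=\frac{h_1(h_1-s)}{s(h_1-z)}+\frac{(m-1)\ell_1}{mz}.$$
This function is convex on $[\ell_1,s]$, which contains $\ell_0$. At the endpoints,
$$f(s)=\frac{h_1}s+\frac{c-h_1}c\le m,\qquad f(\ell_1)=\frac{m-1}m\Big(\frac{h_1}s+1\Big)<m.$$

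### B. A family of equilibria

The following construction also serves Theorem 5. Fix an integer $D\ge1$ and a real $\gamma>0$. Put $n_d=2^{d-1}$ for $1\le d\le D$, with $n_0=0$ and $L=n_D$. Assume $m\ge2L+2$, and put $K=m-L\ge L+2$.

**Utility.** Let $p=1$ and $c=m$. Choose $\Delta>0$ and $H>1$ with $m/(K+1)\le H<m/K$. Let $\psi'$ interpolate linearly between
$$(0,3),\quad(1,5/2),\quad(H,2),\quad(H+\Delta,3/2),$$
and continue it as a positive, continuous, strictly decreasing function.

The first-order conditions give $\ell_0=1$ and, for $1\le k\le K$,
$$\ell_k=\frac{m-kH}{m-k+k\Delta}\in(0,1),\qquad h_k=H+\Delta\ell_k.$$
Both are strictly decreasing in $k$. For $k>K$, only sponsored content is consumed, and $h_k\le H$. We require
$$\ell_K<\frac12,\qquad \Gamma:=\frac{H-\ell_K}{H+\Delta-\ell_{L-1}}>1.\tag{8}$$

**CPs.** We first fix a large $a$, and then let $Z\to\infty$.

- A *large* CP of tier $d$, with $n_{d-1}<i\le n_d$, has rate $a/n_d$.
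- The *medium* CP $L+1$ has rate $Z^{-1}$.
- The remaining *small* CPs have rate $Z^{-2}$.

We have $ka_k\le a$ for $k\le L$. A monopolist with more than $L$ sponsors charges at most $1$. Hence
$$M\le a(H+\Delta-\ell_{L-1})+m<a(H-\ell_K),\tag{9}$$
where the last inequality holds for large $a$ by (8).

**Shares.** The ISPs are $A_1,\dots,A_D,B,C$. We state user masses before normalizing their total to one. Each ISP has a captive mass $1$. There are also mobile users.

- Each $A_d$ has mass $Z^2$, which stays if $k_{A_d}\ge n_d$ and otherwise goes to $B$.
- $B$ has mass $Z$, which stays if $k_B\ge K$ and $k_C\le L+1$, and otherwise goes to $C$.
- $C$ has mass $\gamma Z^2$, which stays if $k_C\ge L+1$ and $k_B\le K$, and otherwise goes to $B$.

These shares are positive and monotone.

**The profile.** Let
$$S_{A_d}=\{1,\dots,n_d\},\qquad S_B=\{L+1,\dots,m\},\qquad S_C=\{1,\dots,L+1\}.$$
Set prices so that tier $d$ is indifferent on $A_d$, the small CPs on $B$, and the medium CP on $C$. By (3), their respective yields are
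$$\frac{\ell_{n_d-1}+Z^2\ell_K}{1+Z^2},\qquad \frac{\ell_{K-1}+Z\ell_{L+1}}{1+Z},\qquad \frac{\ell_L+\gamma Z^2v_{L+1,B}}{1+\gamma Z^2}.$$
Thus $0<q_B<Z^{-2}$, and both $v_{L+1,B}$ and $v_{L+1,C}$ tend to $h_K>1$. For large $Z$,
$$q_{A_d}\ge\frac a{2n_d},\qquad Z^{-2}<q_C<Z^{-1},$$
since $Zq_C\to1-h_K/h_{L+1}\in(0,1)$. Also,
$$\sigma_{A_d}\to a(h_{n_d}-\ell_K)\ge a(H-\ell_K)>M.\tag{10}$$
All yields are nonnegative. Hence no CP accepts a price above its rate, even from a deviating ISP.

**Stability.** On $A_d$ and on $C$, the price is at least the rate of every non-sponsor. The sponsors on $A_d$ share one threshold, and tier $d$ has the lowest rate among them. Large CPs on $C$ have yield tending to $h_{L+1}>1$, and threshold at most $1$.

The medium CP stays on $B$, because $v_{L+1,B}$ exceeds both $\ell_{K-1}$ and $v_{L+1,C}$. A large CP does not join $B$: its threshold tends to $h_{L+1}>H$, while its yield would be at most $h_{K+1}\le H$.

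**Optimality.** Every ISP's unnormalized profit tends to infinity with $Z$. With fewer sponsors it keeps only its captive users and earns at most $ma$. Consider the other deviations.

- *$A_d$ with $n_d$ sponsors.* Some sponsor has index at least $n_d$. If it is large, it has the same threshold as tier $d$ and no higher rate. Otherwise its rate is below $q_{A_d}$. So the price cannot rise.
- *$A_d$ with more sponsors.* No single CP's decision moves any user. A stable pair is then stable for a monopolist, and earns less by (10).
- *$B$ with $K$ sponsors.* Some sponsor is small, so the price cannot rise.
- *$B$ with more sponsors.* Users pay nothing, and the price is at most $Z^{-2}$. Profit is $O(1)$.
- *$C$ with $L+1$ sponsors.* With $S_C$ the price cannot rise. Any other set contains a small CP, which forces a price below $q_C$.
- *$C$ with more sponsors.* Profit is at most $\gamma Z^2(m-L-2)\ell_{L+1}+o(Z^2)$. Its present profit is at least $\gamma Z^2(m-L-1)\ell_{L+1}$.

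So the profile is a system equilibrium for large $Z$. By (9) and (10), letting $Z\to\infty$ and then $a\to\infty$,
$$\liminf\frac\Pi M\ge\frac{D}{D+\gamma}\,\Gamma.\tag{11}$$

### C. The lower bound

Take $D=1$, so that $N=3$, $L=1$, $K=m-1$, and any $m\ge4$ is allowed. Let $H\uparrow m/(m-1)$ and $\Delta,\gamma\downarrow0$. Then $\ell_K\to0$ and $\Gamma\to m$, so (8) holds and the bound (11) tends to $m$. For $N>3$, add ISPs that have only a unit captive mass and play a monopoly optimum.

To obtain a Hotelling line, place $A_1,B,C$ at $-1,0,1$, and any further ISPs at $2,3,\dots$. Take a transport cost $t>u_m-u_0$ per unit distance, and put the captive users at their ISPs. A user between $B$ and a neighbor chooses $B$ when the utility advantage of $B$ exceeds a cutoff. Her position can be chosen to give any cutoff in $(-t,t)$.

Give the mobile users of $A_1$ a cutoff in $(u_m-u_1,\ u_{m-1}-u_0)$. This interval is nonempty, since comparison with the equal bundle gives $u_1-u_0>p\ge u_m-u_{m-1}$. Place the mobile users of $B$ and $C$ between these two ISPs, with cutoffs just below and just above $u_{m-1}-u_2$, respectively.

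Here $u_k$ is strictly increasing in $k$. So the shares agree with those of the construction whenever at most one ISP changes its number of sponsors. The equilibrium conditions involve no other profiles. ∎

## Appendix F. Proof of Theorem 5

**[Proof of statement 1]** Put $g_k=h_k-s$, which is nonincreasing. Lemma 1 and (4) give
$$ka_kg_k\le\frac{m-k+1}mM\le M,\qquad (m-k)(s-\ell_k)=kg_k\quad(k\ge1).\tag{12}$$

*Step 1: ISPs with many sponsors are cheap.* Suppose ISP $j$ has $k\ge m/2$ sponsors and $d=m-k$ non-sponsors. We show by induction on $d$ that
$$q_js\le\frac Mm\big(1+24\log_2(d+1)\big).\tag{13}$$
For $d=0$, Lemma 2 and (4) give $q_js\le a_m(s-\ell_{m-1})\le M/m$.

For $d\ge1$, put $\rho=\lceil d/2\rceil$, $K=m-\rho\ge k$ and $\nu=k-\rho+1\ge m/4$. Let $I$ consist of the $\rho$ largest indices in $S_j$. These CPs have rates at most $a_\nu$. With $E=12M/m$, (12) gives
$$a_\nu mg_k\le a_\nu mg_\nu\le(d+\rho)M/\nu\le\rho E.$$
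Let $P'$ be the maximum of $q_{j'}s$ over ISPs with more than $K$ sponsors, or zero if there are none. Define
$$F(j')=\sum_{i\in I}a_i(\ell_K-v_{ij'})^+.$$

On an ISP with at most $K$ sponsors, non-sponsors contribute nothing to $F$. Since the weights in (3) do not depend on the CP, we get $F(j')\le(1-\lambda)\max F$ there, with $\lambda>0$. A positive maximum of $F$ is therefore attained at an ISP with $k'>K$ sponsors.

On such an ISP, each sponsor in $I$ has yield at least $(1-q_{j'}/a_i)s$, and so contributes at most $P'$. By (12), the non-sponsors together contribute at most $a_\nu k'g_{k'}\le\rho E$. Hence $\max F\le\rho(P'+E)$.

Also $h_k-\ell_K=g_k+Kg_K/\rho\le mg_k/\rho$. Averaging the identity $q_jh_k=a_i(h_k-v_{ij})$ over $I$ gives
$$q_js\le a_\nu(h_k-\ell_K)+F(j)/\rho\le2E+P'.$$
An ISP counted in $P'$ has $d'$ non-sponsors, where $d'+1\le\rho\le(d+1)/2$. This proves (13).

*Step 2: a guarantee for each CP.* Let $P=(1+24\log_2m)M/m$. Let CP $i$ sponsor exactly on those ISPs that have at least $m/2$ other sponsors and a price at most $a_i$.

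On an ISP with at least $m/2$ other sponsors, it then earns at least $(a_i-q_j)s\ge a_i\ell_0-P$ per user. On an ISP with no other sponsor it earns $a_i\ell_0$.

With $1\le k<m/2$ other sponsors, (12) shows that it falls short of $a_i\ell_0$ by at most $2a_ikg_k/m$. This is at most $a_ig_i\le M/i$ if $i\le k$, and at most $2M/m$ if $i>k$.

These bounds hold whatever the resulting shares. By robustness, CP $i$ earns at least $a_i\ell_0-2M/i-P$ in equilibrium.

*Step 3: accounting.* Let $T=\sum_{i\le m}1/i\le1+\log_2m$. On an ISP with $k$ sponsors, gross CP revenue per user exceeds $\ell_0\sum_ia_i$ by at most
$$\sum_{i\le k}a_i(h_k-\ell_0)\le\sum_{i\le k}a_i(h_i-\ell_{i-1})\le TM.$$
Subtracting the guarantees of Step 2, total sponsorship payments are at most $3TM+mP$. Users pay at most $M$. Hence $\Pi\le(5+27\log_2m)M$.

**[Proof of statement 2]** Use the construction and notation of Appendix E, with $\Delta=1/D$ and $\gamma=6D$. The hypothesis on $m$ gives $m/K\le1+1/D$. Choose $H$ close enough to $m/K$ that $\ell_K<1/2$ and $H-\ell_K\ge1$.

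For $k\le m/2$, (12) gives $1-\ell_k\le H+\Delta-1\le2/D$. Therefore
$$\Gamma\ge D/4>1,\qquad \gamma(h_{L+1}-H)=6\ell_{L+1}>3>2H.\tag{14}$$
By (11), $\Pi\ge DM/29$ for suitably large $a$ and $Z$.

It remains to check robustness. Divide the users by their home ISP into blocks: one for each $A_d$, and one for $B$ and $C$ together. A CP's profit from a block depends only on its decisions on $B$ and on one other ISP.

*The CP keeps its decision on $B$.* Its gain is the sum of its gains from single-ISP deviations, none of which is positive.

*A large CP of tier $d$ joins $B$.* Measure gains in yield times mass. The mobile users of $C$ move to $B$, which costs at least $(\gamma(h_{L+1}-H)-o(1))Z^2$.

Joining some $A_e$ gains nothing. For $e\ge d$, the CP's present yield on $A_e$ is at least $(1-2^{d-e})H$, and its yield on $B$ would be at most $H$. So leaving $A_e$ gains at most $2^{d-e}HZ^2$ on the mobile users of $A_e$. These gains sum to at most $2HZ^2$.

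All other users contribute $O(Z)$. By (14), the deviation loses money.

*A small or medium CP leaves $B$.* It cannot gain on any $A_d$ block. If it keeps its decision on $C$, stability shows that it does not gain on the remaining block either. Two cases are left.

- If the medium CP also leaves $C$, its yields on $B$ and $C$ fall from above $1$ to at most $1$.
- If a small CP also joins $C$, users are allocated as when it only leaves $B$, but its yield on $C$ becomes negative.

No deviation is profitable, so the equilibrium is robust. ∎
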